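# A Note on Perturbed Chebyshev Spectra as Hard Cases for the Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear systems whose eigenvalues resemble the zeros of a Chebyshev polynomial are regarded as hard for the conjugate gradient method. We determine how much of this hardness survives when each of the $n$ zeros is moved, in angle, by up to $\alpha$ mesh widths and the moved points stay uniformly separated (which is automatic for $\alpha<1/2$). Up to factors depending only on $\alpha$ and the separation, we find the smallest possible residual at each step $k<n$, both for right-hand sides with equal spectral weights and for the worst right-hand side. For equal weights and $\alpha>1/4$, the squared residual can fall by a factor of order $(1-k/n)^{8\alpha-2}$ if the Chebyshev interval reaches the origin, of order $(1-k/n)^{4\alpha-1}$ if the interval is fixed and stays away from the origin, and by no more. One spectrum, depending on $n$ and $k$, attains all the lower bounds.

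## 1 Introduction

The tridiagonal matrix on which Frank [4] observed slow convergence in 1960 became known as the hardest case for the conjugate gradient method (CG) [5]. The usual explanation is that its eigenvalues lie near the zeros of a translated Chebyshev polynomial. Li [10] made this quantitative for Frank's matrix and for the one-dimensional Poisson matrix, the model problem. He computed the residuals exactly for right-hand sides with equal spectral weights, through a framework that compares a Gram matrix with a diagonal one.

Put $M=n/(n-k)$, where $n$ is the order of the matrix and $k$ the step. Li's formulas show that Frank's matrix has residuals comparable to those for the exact Chebyshev zeros. For the model problem the squared residuals are smaller by a factor of order $M$. Yet in both cases every eigenvalue is within half a mesh width of its Chebyshev zero. How much easier can such a spectrum be?

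Exact residual formulas are available for special spectra [10, 11, 12, 15], but they rest on trigonometric identities that a perturbation destroys. Potential theory [3] applies to general spectra, but gives $k$th root asymptotics, which do not see powers of $M$.

The closest work is on sampling. The polynomial versions of Kadec's $1/4$ theorem [8], due to Marzo and Seip [13] and to Yu and Townsend [18], give uniform stability for perturbations of at most $\alpha<1/4$ mesh widths. Oversampling by a fixed ratio, which here means bounded $M$, restores stability for larger $\alpha$ [16, 18]. Combined with Li's framework, these results cover the cases of Theorem 3.1 below in which $\alpha<1/4$ or $M$ is bounded. For trigonometric interpolation in $N$ perturbed points with $\alpha<1/2$, Austin and Trefethen [2] proved that the Lebesgue constant is $O(N^{4\alpha})$ and conjectured $O(N^{2\alpha})$. See also [1], and [17] for perturbed Chebyshev–Lobatto points.

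We answer the question for every $\alpha>0$, every $k<n$ and every position of the interval, assuming exact arithmetic and uniformly separated nodes. The table gives the smallest possible values, up to constants, in the two extreme positions. The theorems also cover the transition between them.

| Quantity | Range | Interval reaches $0$ | Fixed interval away from $0$ |
|---|---|---|---|
| Squared residual for equal weights, relative to that for the Chebyshev zeros | $\alpha<1/4$ | $1$ | $1$ |
| | $\alpha=1/4$ | $1/\log(1+M)$ | $1/\log(1+M)$ |
| | $\alpha>1/4$ | $M^{2-8\alpha}$ | $M^{1-4\alpha}$ |
| Worst-case residual, relative to Meinardus' bound [14] for the interval | $\alpha<1/2$ | $M^{-2\alpha}$ | $1$ |
| | $\alpha=1/2$ | $1/(M\log(1+M))$ | $1/\log(1+M)$ |
| | $\alpha>1/2$ | $M^{1-4\alpha}$ | $M^{1-2\alpha}$ |

In the class with $\alpha=1/2$ that contains Li's two examples, the extreme factor is therefore $M^{-2}$, the square of the model problem's. For $\alpha>1/4$ we also find the best lower constant in Li's framework that is valid for the whole class, when the comparison matrix is that of the Chebyshev zeros.

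Several ingredients are classical. Describing a node product by a bounded phase goes back to the theory of exponential bases [7], and is used in [13]. Lemma 2.2 is a form of Kolmogorov's weak type inequality [19]. The example in Section 4 combines gaps and clusters of the kind used by Levinson [9].

Section 2 sets up the problem and proves a pointwise estimate. Section 3 derives the lower bounds, and Section 4 constructs a spectrum that attains them. Section 5 contains concluding remarks.

**Notation.** $T_l$ is the Chebyshev polynomial of the first kind, and $p$ always denotes a real polynomial. We write $X\lesssim Z$ if $X\le CZ$ with $C$ depending only on the parameters $\alpha,\sigma$ in (2.2), and $X\asymp Z$ if also $Z\lesssim X$. For $\beta>0$,
$$
h_\beta(T)=\begin{cases}1,&\beta<1,\\ \log(1+T),&\beta=1,\\ T^{\beta-1},&\beta>1.\end{cases}
$$
For fixed $\beta$ and $T\ge1/4$, this is comparable to $\int_0^1\min\{1/s,T\}^\beta\,ds$.

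## 2 A framework for spectra near the Chebyshev zeros

Let $A=U\Lambda U^*$ be positive definite with eigenvalues
$$
\lambda_j=\omega(\tau-t_j),\qquad t_j=\cos\theta_j,\qquad \theta_j=\pi x_j/n,\qquad 0<x_1<\dots<x_n<n, \tag{2.1}
$$
where $\omega>0$ and $\tau=\cosh\xi$, $\xi\ge0$. Extend the nodes to all integers $j$ by $x_{1-j}=-x_j$ and $x_{j+2n}=x_j+2n$. Fix $\alpha>0$ and $0<\sigma<1$. We call the nodes *admissible* if
$$
|x_j-(j-\tfrac12)|\le\alpha,\qquad x_{j+1}-x_j\ge\sigma\qquad\text{for all }j\in\mathbb Z. \tag{2.2}
$$
The zeros of $T_n$ correspond to $x_j=j-\frac12$. Frank's matrix has $x_j=(2j-1)n/(2n+1)$, and the model problem has $x_j=jn/(n+1)$, for $1\le j\le n$. Both have $\tau=1$ and are admissible with $\alpha=\sigma=1/2$.

If $\alpha<1/2$, separation with $\sigma=1-2\alpha$ is automatic. If $\alpha\ge1/2$, it cannot be dropped, because the nodes could merge in pairs and CG would stop after $\lceil n/2\rceil$ steps.

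For $p=\sum_{l=0}^kc_lT_l$ put
$$
\|p\|^2=c_0^2+\tfrac12\sum_{l\ge1}c_l^2,\qquad \|p\|_{n,2}^2=\frac1n\sum_{j=1}^np(t_j)^2,\qquad \|p\|_{n,\infty}=\max_j|p(t_j)|.
$$
For $1\le k<n$ we study
$$
R_k=\min_{\deg p\le k,\ p(\tau)=1}\|p\|_{n,2},\qquad E_k=\min_{\deg p\le k,\ p(\tau)=1}\|p\|_{n,\infty}.
$$
With a zero initial guess, $R_k$ is the relative CG residual in the $A^{-1}$-norm when the entries of $\Lambda^{-1/2}U^*b$ have equal moduli. It is also the relative residual of the minimal residual method (MINRES) when the entries of $U^*b$ have equal moduli [10]. For either method, $E_k$ is the largest relative residual over all $b$ [6].

For the Chebyshev zeros, $\|p\|_{n,2}=\|p\|$ when $\deg p<n$. Hence $R_k^2=1/S_k$ in that case, where
$$
S_k=1+2\sum_{l=1}^k\cosh^2l\xi\ \asymp\ e^{2k\xi}\min\{k+1,\,1+1/\xi\}. \tag{2.3}
$$
Indeed $p(\tau)^2\le S_k\|p\|^2$, with equality for $K_k=1+2\sum_{l=1}^k\cosh(l\xi)T_l$, which satisfies $K_k(\tau)=\|K_k\|^2=S_k$. For any nodes, Meinardus' bound is $E_k\le1/\cosh k\xi$.

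The results are expressed through
$$
m=n-k,\qquad M=\frac nm,\qquad Y=\frac{n\xi}{\pi},\qquad Q=\min\Big\{M,\ \max\Big\{1,\frac MY\Big\}\Big\}.
$$
Thus $Q=M$ if $\tau=1$, while $Q\le\max\{1,\pi/\xi\}$ is bounded for fixed $\tau>1$.

We use two standard facts.

**(F1)** $R_k$ and $E_k$ are nonincreasing in $\tau\ge1$, since optimal polynomials can be taken with all zeros in $[-1,1]$. As $Y$ ranges over $[0,2]$, the quantities $S_k$, $\cosh k\xi$ and $Q$ change only by bounded factors.

**(F2)** For admissible nodes and a trigonometric polynomial $g$ of degree at most $2n$,
$$\frac1n\sum_{j=1}^n|g(\theta_j)|\lesssim\int_0^{2\pi}|g|.$$
To see this, bound $|g(\theta_j)|$ by $|J|^{-1}\int_J|g|+\int_J|g'|$ on the disjoint intervals $J=[\theta_j,\theta_j+\sigma\pi/n)$, and apply Bernstein's inequality in $L^1$.

In the rest of this section and in Section 3 the nodes are admissible. Write $z=x+iy$ and
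$$
\Pi(z)=\prod_{j=1}^{2n}2\sin\frac{\pi(z-x_j)}{2n}.
$$
This function has period $2n$ and simple zeros exactly at the $x_j$, $j\in\mathbb Z$.

**Lemma 2.1** *There is a function $G$, analytic with $\operatorname{Re}G>0$ in the upper half-plane, such that*
$$
|\Pi(z)|\asymp e^{\pi y}|G(z)|^{-2\alpha}\quad(y\ge1),\qquad |\Pi'(x_j)|\gtrsim|G(x_j+i)|^{-2\alpha}.
$$

*Proof:* For $y>0$ we have $|\Pi(z)|=e^{\pi y+\operatorname{Re}F(z)}$, where
$$F(z)=\sum_{j=1}^{2n}\log\big(1-e^{i\pi(z-x_j)/n}\big)$$
with principal logarithms. The function $F$ vanishes at $i\infty$ and has bounded imaginary part. On the real line $\operatorname{Im}F$ is odd, has slope $\pi$ between nodes, and jumps by $-\pi$ at each node. So it equals $\pi(x-j)$ on $(x_j,x_{j+1})$.

Split $x-j=\varphi_1(x)+\varphi_2(x)$, where $\varphi_1$ is the piecewise linear interpolant of the values $x_j-j+\frac12$ at the nodes. Both parts are odd and periodic, and $|\varphi_1|\le\alpha$. On each gap $\varphi_2$ rises linearly from $-\frac12$ to $\frac12$. The gaps have length at most $1+2\alpha$, so $\varphi_2$ has a periodic primitive $\varphi_3$ with mean zero and $|\varphi_3|\lesssim1$.

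For a bounded periodic $\varphi$ with mean zero, let $\mathcal S\varphi$ be the analytic function that vanishes at $i\infty$ and has the Poisson integral of $\varphi$ as its imaginary part. Then $F=\pi\mathcal S\varphi_1+\pi\mathcal S\varphi_2$. The gradient estimate for bounded harmonic functions gives $|\mathcal S\varphi_2|=|(\mathcal S\varphi_3)'|\lesssim1/y$. Therefore $G=\exp(-\pi\mathcal S\varphi_1/(2\alpha))$ has positive real part and satisfies the first estimate.

For the second estimate,
$$
\frac{|\Pi(x_j+i)|}{|\Pi'(x_j)|}=\frac{2n}{\pi}\sinh\frac{\pi}{2n}\ \prod_{l\ne j}\left(1+\frac{\sinh^2(\pi/2n)}{\sin^2(\pi(x_j-x_l)/2n)}\right)^{1/2},
$$
where $l$ runs over the other nodes of one period. Choose these with $|x_l-x_j|\le n$. The squared sine is then at least $\sigma^2(j-l)^2/n^2$, so the ratio is $\lesssim1$. ∎

For $y\ge2$ let $P_z$ be the probability measure
$$
dP_z(u)=\frac1\pi\,\frac{(y-1)\,du}{(u-x)^2+(y-1)^2}\ \asymp\ \frac{y\,du}{(y+|u-x|)^2}.
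$$

**Lemma 2.2** *If $G$ is analytic with $\operatorname{Re}G>0$ in the upper half-plane, then*
$$
\left|\frac{G(z')}{G(z)}\right|\le\frac{|z'-\bar z|^2}{\operatorname{Im}z'\,\operatorname{Im}z}, \tag{2.4}
$$
$$
P_z\{u:|G(u+i)|\ge t|G(z)|\}\le2/t\qquad(y\ge2,\ t>0). \tag{2.5}
$$

*Proof:* The Schwarz–Pick lemma gives $|G'/G|\le1/y$. So the left side of (2.4) is at most the exponential of the hyperbolic distance from $z$ to $z'$, which is at most the right side.

Let $T=t|G(z)|$. The harmonic function $\operatorname{Re}\big(G/(G+T)\big)$ is bounded and positive. It is at least $1/2$ where $|G|\ge T$, and at most $1/t$ at $z$. Its value at $z$ is its $P_z$-average over the line $\mathbb R+i$, which proves (2.5). ∎

**Lemma 2.3** *Let $\deg p\le k$, $f(z)=p(\cos(\pi z/n))$, and $2\le y\le4M$. Put $\rho(u)=(1+|u-x|/M)^{-1}$. Then*
$$
|f(z)|^2\lesssim\frac{e^{2\pi y}}{y}\,h_{4\alpha}(M^2/y)\sum_{j\in\mathbb Z}\rho(x_j)^2f(x_j)^2, \tag{2.6}
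$$
$$
|f(z)|\lesssim e^{\pi y}(M/y)^{2\alpha}h_{2\alpha}(M)\,\|p\|_{n,\infty}. \tag{2.7}
$$

*Proof:* Let $q=\lceil4\alpha\rceil+1$ and
$$\psi(\zeta)=\left(\frac{\sin(\pi\zeta/qM)}{\pi\zeta/qM}\right)^q.$$
Integrate $f(\zeta)\psi(\zeta-z)/((\zeta-z)\Pi(\zeta))$ over the squares $\max\{|\operatorname{Re}\zeta|,|\operatorname{Im}\zeta|\}=2n\nu$, and let the integer $\nu$ tend to infinity. On these squares $|\Pi(\zeta)|e^{-\pi|\operatorname{Im}\zeta|}$ is bounded below independently of $\nu$. Since $k/n+1/M=1$, the integrand is $O(|\zeta|^{-q-1})$. The residue theorem yields
$$
f(z)=\sum_{j\in\mathbb Z}L_j(z)f(x_j),\qquad L_j(z)=\frac{\Pi(z)\psi(x_j-z)}{(z-x_j)\Pi'(x_j)}. \tag{2.8}
$$
As $y\le4M$, we have $|\psi(x_j-z)|\lesssim\rho(x_j)^q$. By Lemma 2.1,
$$
|L_j(z)|\lesssim e^{\pi y}\left|\frac{G(x_j+i)}{G(z)}\right|^{2\alpha}\frac{\rho(x_j)^q}{y+|x-x_j|}. \tag{2.9}
$$
Define
$$
X(u)=\rho(u)^2\left|\frac{G(u+i)}{G(z)}\right|,\qquad Z(u)=\rho(u)\Big(1+\frac{|u-x|}{y}\Big).
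$$
Then $|L_j(z)|\lesssim e^{\pi y}X(x_j)^{2\alpha}\rho(x_j)/(y+|x-x_j|)$. Each factor changes by a bounded ratio on the disjoint intervals $[x_j,x_j+\sigma)$; for $X$ this follows from (2.4). Hence
$$
\sum_j\frac{|L_j(z)|^2}{\rho(x_j)^2}\lesssim\frac{e^{2\pi y}}y\int X^{4\alpha}dP_z,\qquad \sum_j|L_j(z)|\lesssim e^{\pi y}\int X^{2\alpha}Z\,dP_z.
$$

By Lemma 2.2, $X\lesssim M^2/y$ and $P_z\{X\ge t\}\le2/t$. Directly from the definitions, $Z\lesssim M/y$ and $P_z\{Z\ge t\}\lesssim1/t$. So the decreasing rearrangements with respect to $P_z$ satisfy
$$X^*(s)\lesssim\min\{1/s,M^2/y\},\qquad Z^*(s)\lesssim\min\{1/s,M/y\}.$$
Thus $\int X^{4\alpha}dP_z\lesssim h_{4\alpha}(M^2/y)$, and (2.6) follows from (2.8) by the Cauchy–Schwarz inequality.

The Hardy–Littlewood rearrangement inequality, followed by the substitution $s\mapsto sy/M$, gives
$$
\int X^{2\alpha}Z\,dP_z\lesssim\Big(\frac My\Big)^{2\alpha}\int_0^\infty\min\{1/s,M\}^{2\alpha}\min\{1/s,1\}\,ds\lesssim\Big(\frac My\Big)^{2\alpha}h_{2\alpha}(M).
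$$
This proves (2.7). ∎

## 3 Lower bounds

Throughout this section $\deg p\le k$ and $f$ is as in Lemma 2.3, so that $f(iY)=p(\tau)$. We shall use Parseval's identity in the form
$$
\frac1{2n}\int_{-n}^n|f(x+iy)|^2dx=c_0^2+\frac12\sum_{l=1}^kc_l^2\cosh\frac{2\pi ly}{n}. \tag{3.1}
$$

**Theorem 3.1** *For admissible nodes, $1\le k<n$ and $\tau\ge1$,*
$$
\frac1{h_{4\alpha}(MQ)}\ \lesssim\ S_kR_k^2\ \lesssim\ 1.
$$

*Proof:* The upper bound is (F2) applied to $K_k(\cos\theta)^2$. For the lower bound we must show that
$$
p(\tau)^2\lesssim S_k\,h_{4\alpha}(MQ)\,\|p\|_{n,2}^2. \tag{3.2}
$$
Average (2.6) over a period in $x$ at height $y=2M$, using $\int\rho^2=2M$. Put $\eta=2\pi M/n$ and note that $(n-k)\eta=2\pi$. Then (3.1) gives
$$
\sum_{l=0}^kc_l^2e^{-2(k-l)\eta}\lesssim h_{4\alpha}(M)\,\|p\|_{n,2}^2. \tag{3.3}
$$
There are three cases.

If $k\le n/2$, then $M\le2$ and $k\eta\le2\pi$. So (3.3) says that $\|p\|\lesssim\|p\|_{n,2}$, and (3.2) follows from $p(\tau)^2\le S_k\|p\|^2$.

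If $Y>4M$, then $Q=1$ and $\xi>2\eta$. Hence
$$
\sum_{l=0}^ke^{2(k-l)\eta}\cosh^2l\xi\le e^{2k\xi}\sum_{l=0}^ke^{-(k-l)\xi}\lesssim S_k,
$$
and (3.2) follows from (3.3) by the Cauchy–Schwarz inequality.

Finally let $k>n/2$ and $Y\le4M$. By (F1) we may assume $Y\ge2$, so that $Q\asymp M/Y$. Apply (2.6) at $z=iY$. By periodicity and $M\le n$, the sum there is $\lesssim n\|p\|_{n,2}^2$. Moreover $e^{2\pi Y}=e^{2k\xi}e^{2\pi Y/M}\lesssim e^{2k\xi}$ and $n/Y\le\min\{k,\pi/\xi\}$. So $e^{2\pi Y}n/Y\lesssim S_k$ by (2.3), which proves (3.2). ∎

**Theorem 3.2** *For admissible nodes, $1\le k<n$ and $\tau\ge1$,*
$$
\frac1{Q^{2\alpha}h_{2\alpha}(M)}\ \lesssim\ E_k\cosh k\xi\ \le\ 1.
$$

*Proof:* The upper bound is Meinardus'. For the lower bound we may assume $Y\ge2$, by (F1). If $Y\le4M$, apply (2.7) at $z=iY$ and use $e^{\pi Y}\lesssim\cosh k\xi$.

If $Y>4M$, then $Q=1$. The function $e^{i\pi kz/n}f(z)$ is a polynomial in $e^{i\pi z/n}$. The maximum principle and (2.7) at height $2M$ give
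$$
e^{-k\xi}|p(\tau)|\le e^{-2\pi kM/n}\max_x|f(x+2iM)|\lesssim h_{2\alpha}(M)\|p\|_{n,\infty}.\qquad∎
$$

**Remark 3.1** Let $\alpha<1/2$. For fixed $\tau>1$, Meinardus' bound is within a constant factor of the worst case at every step $k<n$, for every admissible spectrum. For $\tau=1$, a method that searches the $k$th Krylov subspace, $k<n$, can reach the relative tolerance $\varepsilon$ for every $b$ only if $n-k\lesssim n\varepsilon^{1/(2\alpha)}$.

We now turn to Li's framework. Let
$$
\gamma_k=\min_{\deg p\le k,\ p\ne0}\|p\|_{n,2}^2/\|p\|^2.
$$
This is the best lower constant in [10, (2.18)] when the diagonal comparison matrix is the Gram matrix for the Chebyshev zeros. The framework then gives $S_kR_k^2\ge\gamma_k$.

**Theorem 3.3** *For admissible nodes with $\alpha>1/4$ and $1\le k<n$, we have $\gamma_k\gtrsim M^{2-8\alpha}$.*

*Proof:* Let $I$ be an interval with center $x_I$ and length $\ell\ge1$, and put $z_I=x_I+i(\ell+1)$. On $I$ we have $dP_{z_I}\gtrsim du/\ell$. Lemma 2.2, applied to $G$ and to $1/G$, gives
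$$
\int_I\left|\frac{G(u+i)}{G(z_I)}\right|^{\pm4\alpha}du\lesssim\ell\int_0^1\min\{1/s,\ell\}^{4\alpha}ds\lesssim\ell^{4\alpha}. \tag{3.4}
$$
By (2.4) and separation, the same bound holds for the sum over the nodes in $I$.

Consider the operator from $\ell^2(\mathbb Z)$ to $L^2(\mathbb R)$ with kernel $|L_j(x+2i)|$. For $\ell=1,2,4,\dots$, take the part of the kernel on which $\ell\le1+|x-x_j|<2\ell$, and cut the $x$-axis into intervals $J$ of length $\ell$. On $J$, only the nodes in the concentric interval of length $5\ell$ contribute. By (2.4), (2.9) and (3.4), the Hilbert–Schmidt norm of this block is
$$\lesssim\ell^{4\alpha-1}(1+\ell/M)^{-q}.$$
The blocks have bounded overlap, so the same bound holds for the operator norm of the whole part. Since $0<4\alpha-1<q$, summing over $\ell$ bounds the norm of the operator by a constant times $M^{4\alpha-1}$.

The kernel is nonnegative and invariant under $(x,j)\mapsto(x+2n,j+2n)$. Apply the operator to the sequence $|f(x_j)|$ cut off outside $\nu$ periods, divide the squared norms by $\nu$, and let $\nu\to\infty$. With (2.8) and (3.1) this gives
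$$
\|p\|^2\le\frac1{2n}\int_{-n}^n|f(x+2i)|^2dx\lesssim M^{8\alpha-2}\|p\|_{n,2}^2.\qquad∎
$$

**Remark 3.2** By (2.7) at $y=2$ and the maximum principle in a strip,
$$\max_{[-1,1]}|p|\lesssim M^{2\alpha}h_{2\alpha}(M)\|p\|_{n,\infty}.$$
For $k=n-1$ and $\alpha<1/2$, the Lebesgue constant of the $t_j$ is therefore $O(n^{2\alpha})$. For $k=n-1$ and $\alpha>1/4$, Theorem 3.3 bounds its 2-norm analogue by $O(n^{4\alpha-1})$. These are the orders conjectured for trigonometric interpolation in [2] and [1], respectively. They are by-products here, and we claim no priority for this square case.

## 4 An example that attains the bounds

The example has gaps in the spectrum, one of them at the end nearest the origin, alternating with clusters. The pattern repeats on the scale of $M$ mesh widths. We first build a polynomial with the right phase and then read off the nodes.

Let $N=\lceil2\alpha\rceil$ and $\mu=\alpha/N\le1/2$. In the unit disk put
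$$
\Phi(w)=\Big(\frac{1+w^2}{1-w^2}\Big)^{\mu}.
$$
Then $|\arg\Phi|\le\pi\mu/2\le\pi/4$ and $|\Phi(e^{is})|=|\cot s|^\mu$. For an integer $L\ge2$ let $B$ be the Fejér mean of order $L$ of the Taylor series of $\Phi$. It is a real even polynomial of degree at most $L$. Set
$$
\chi(s)=\frac{|\cos s|+1/L}{|\sin s|+1/L}.
$$

**Lemma 4.1** *In the closed unit disk, $B\ne0$ and $|\arg B|\le\pi\mu/2$. Moreover*
$$
|B(e^{is})|\asymp\chi(s)^\mu,\qquad |B'(e^{is})|\lesssim L|B(e^{is})|,\qquad B(w)\gtrsim(1-w+1/L)^{-\mu}\quad(0\le w\le1).
$$

*Proof:* The values of $B$ are averages of boundary values of $\Phi$ against nonnegative kernels. They therefore lie in the same convex sector, in which real part and modulus are comparable.

The Fejér kernel $F_L$ satisfies $F_L(s)\gtrsim L$ for $|s|\le1/L$. The average of $|\cot|^\mu$ over $[s-1/L,s+1/L]$ is $\gtrsim\chi(s)^\mu$, so $\operatorname{Re}B(e^{is})\gtrsim\chi(s)^\mu$. In particular $B$ has no zeros in the closed disk.

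Also $F_L(s)+|F_L'(s)|/L\lesssim L/(1+L^2s^2)$ for $|s|\le\pi$. The right side is comparable to the Poisson kernel at radius $1-1/L$. Hence
$$
|B(e^{is})|+|B'(e^{is})|/L\lesssim\operatorname{Re}\Phi\big((1-1/L)e^{is}\big)\asymp\chi(s)^\mu.
$$
For the last claim, let $w<1$ and restrict the Poisson integral of $\operatorname{Re}B$ to $|s|\le(1-w)/2$. This arc has Poisson mass $\gtrsim1$, and $\chi\gtrsim(1-w+1/L)^{-1}$ on it. The case $w=1$ follows by continuity. ∎

Put
$$W=B^{2N},\qquad \phi(\theta)=2N\arg B(e^{2im\theta}).$$
The function $\phi$ is odd and $2\pi$-periodic, with $|\phi|\le\pi\alpha$ and $|\phi'|\lesssim mL$. Take $L=\lfloor\delta M\rfloor$, where $\delta=\delta(\alpha,\sigma)\le1/(16N)$ is so small that $|\phi'|\le(1-\sigma)n$. Assume for now that $M\ge2/\delta$, so that $L\ge2$ and $L\asymp M$. Define the nodes by
$$
n\theta_j-\phi(\theta_j)=(j-\tfrac12)\pi,\qquad j\in\mathbb Z. \tag{4.1}
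$$
The left side is strictly increasing in $\theta_j$, with slope at most $(2-\sigma)n$. So the points $x_j=n\theta_j/\pi$ have gaps at least $1/(2-\sigma)\ge\sigma$. They have the required symmetry and period, and $|x_j-j+\frac12|\le\alpha$. Thus they are admissible.

For $r\in\{1,2\}$ let
$$V_r(s)=|B(ie^{is})|^{2Nr},$$
and let $I_r$ be its mean value. This is a nonnegative even trigonometric polynomial of period $\pi$ and degree at most $2NL$. Since $\chi(s+\pi/2)=1/\chi(s)$, Lemma 4.1 gives
$$
V_r(s)\asymp\chi(s)^{-2\alpha r}\asymp|W(e^{is})|^{-r},\qquad I_r\asymp\int_{-\pi}^{\pi}V_r(s)\sin^2s\,ds\asymp h_{2\alpha r}(M). \tag{4.2}
$$

**Lemma 4.2** *Let $k_0=n-2m$. For the nodes (4.1) and $r\in\{1,2\}$ there is a real polynomial $p_r$ of degree at most $k_0$ such that*
$$
|p_1(t_j)|\lesssim1,\qquad p_2(t_j)^2\lesssim V_2(2m\theta_j),
$$
*and, if $Y=0$ or $Y\ge1$,*
$$
p_r(\tau)\gtrsim e^{k_0\xi}Q^{2\alpha}I_r.
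$$

*Proof:* Let $H$ be the real polynomial with $H(0)=0$ and $\operatorname{Im}H(e^{is})=V_r(s)\sin s$. Summing its sine series gives, for $|w|<1$,
$$
H(w)=\frac w\pi\int_{-\pi}^{\pi}\frac{V_r(s)\sin^2s}{1-2w\cos s+w^2}\,ds.
$$
By (4.2), $H(w)/w\gtrsim I_r$ on $[0,1]$. For $0<|w|<1$ we have $w+1/w\notin[-2,2]$, so the numbers $(w+1/w-2\cos s)^{-1}$ lie in one open half-plane bounded by a line through $0$. Hence $H(w)\ne0$ there.

Consequently $\Psi(w)=W(w)H(w)/w$ is a real polynomial without zeros in the open disk. Its degree $d$ is at most $4NL$, so $2md\le n/2\le k_0$. We can therefore define $p_r$, of degree at most $k_0$, by
$$
p_r(\cos\theta)=\operatorname{Re}\big[e^{-in\theta}(WH)(e^{2im\theta})\big]=\operatorname{Re}\big[e^{-ik_0\theta}\Psi(e^{2im\theta})\big].
$$
By (4.1), $e^{-in\theta_j}W(e^{2im\theta_j})$ is purely imaginary. With $s=2m\theta_j$ this gives
$$|p_r(t_j)|=|W(e^{is})|\,V_r(s)\,|\sin s|,$$
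and the bounds at the nodes follow from (4.2).

Now let $w=e^{-2m\xi}$. Since $1-w\le\min\{1,2\pi Y/M\}$, we have $1-w+1/L\lesssim1/Q$. Lemma 4.1 then gives $\Psi(w)\gtrsim Q^{2\alpha}I_r$. If $Y=0$, then $p_r(\tau)=\Psi(1)$ and we are done. In general,
$$
2p_r(\tau)=e^{k_0\xi}\Psi(w)+e^{-k_0\xi}\Psi(1/w).
$$
Each zero $\zeta$ of $\Psi$ has $|\zeta|\ge1$, so $|1-\zeta w|\le|w-\zeta|$. Thus $|w^d\Psi(1/w)|\le\Psi(w)$. As $e^{-k_0\xi}\le w^d$, we obtain
$$2p_r(\tau)\ge(e^{k_0\xi}-1)\Psi(w).$$
If $Y\ge1$, then $k_0\xi\ge\pi/2$, and the claim follows. ∎

**Theorem 4.1** *Let $\alpha>0$, $0<\sigma<1$ and $1\le k<n$. There are admissible nodes such that, for all $\tau\ge1$,*
$$
S_kR_k^2\asymp\frac1{h_{4\alpha}(MQ)},\qquad E_k\cosh k\xi\asymp\frac1{Q^{2\alpha}h_{2\alpha}(M)}.
$$
*If $\alpha>1/4$, the same nodes have $\gamma_k\asymp M^{2-8\alpha}$.*

*Proof:* In view of Section 3, only the upper bounds need proof. If $M<2/\delta$, all the right sides are $\asymp1$ and the Chebyshev zeros will do. Otherwise take the nodes (4.1). By (F1) we may assume $Y=0$ or $Y\ge1$.

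The polynomial $p_1T_m$ has degree at most $k$ and is $\lesssim1$ in modulus at the nodes. At $\tau$ it is $\gtrsim e^{k\xi}Q^{2\alpha}h_{2\alpha}(M)$. This gives the bound for $E_k$.

For $R_k$, the case $\alpha<1/4$ is contained in Theorem 3.1. Let $\alpha\ge1/4$ and take $p=p_2K_m$, which has degree at most $k$. The trigonometric polynomial $K_m(\cos\theta)^2V_2(2m\theta)$ has degree at most $2n$. Its first factor has degree $2m$, while its second contains only frequencies divisible by $4m$. So its mean is exactly $S_mI_2$. By Lemma 4.2 and (F2),
$$
\|p\|_{n,2}^2\lesssim S_mI_2,\qquad p(\tau)^2\gtrsim e^{2k_0\xi}Q^{4\alpha}I_2^2S_m^2.
$$

Next,
$$\min\{k+1,1+1/\xi\}\lesssim Q\min\{m+1,1+1/\xi\}.$$
This is clear if $\xi\ge1/m$, and otherwise it follows from $Qm=\min\{n,\pi/\xi\}$. Hence $e^{2k_0\xi}S_m\gtrsim S_k/Q$ by (2.3), and
$$
R_k^{-2}\gtrsim S_k\,Q^{4\alpha-1}h_{4\alpha}(M)\gtrsim S_k\,h_{4\alpha}(MQ).
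$$
For $\alpha=1/4$ the last step uses $MQ\le M^2$.

Finally, take $\tau=1$, where $Q=M$. For $\alpha>1/4$ we get $\gamma_k\le S_kR_k^2\lesssim M^{2-8\alpha}$. ∎

## 5 Concluding Remarks

Every admissible spectrum is as hard as the Chebyshev spectrum, up to a constant factor, as long as a fixed fraction of the $n$ steps remains. Near the end of the iteration it can be easier by exactly the factors in Theorems 3.1 and 3.2. For $\tau=1$ and $\alpha=\sigma=1/2$, the smallest squared residual for equal weights is of order $(1-k/n)^2/(2k+1)$. Li's formulas give order $1/(2k+1)$ for Frank's matrix and $(1-k/n)/(2k+1)$ for the model problem.

The results also locate the limits of Li's framework for $\alpha>1/4$. With the Chebyshev comparison matrix, its lower bound has the best order valid for the whole class when $\tau=1$. For fixed $\tau>1$ it gives only $M^{2-8\alpha}$ on the example of Section 4, where the true value is of order $M^{1-4\alpha}$. The geometrically graded diagonal matrix in (3.3) removes this loss.

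The extremal spectrum depends on $k$, and we do not claim that one spectrum is extremal at all steps. We have also not determined the order of $\gamma_k$ at $\alpha=1/4$, or how the constants behave as $\alpha$ approaches the thresholds.
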